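# The Optimal Efficiency of Local Communication for Diffuse, Low-Overlap Satellite Assignment with Submodular Utility

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu, Brown and Li showed that satellites with local information and local communication can secure half of the optimal submodular utility. We ask what the best possible guarantee is. The answer is α = 0.78197… for instances that are diffuse and have low overlap. This means that nearly optimal value is attainable fractionally with weight at most δ on every satellite-location pair, and that two locations share far fewer than 1/δ satellites. On such instances a randomized algorithm, which solves a best-bundle problem at each location, reaches α − ε in a number of rounds that depends only on ε, δ and the degrees. Exceeding α by a constant takes Ω(log N) rounds for N satellites, even with a long broadcast from the ground. It is also impossible in centralized polynomial time unless NP = RP. This improves the hardness bound for submodular welfare with constant-size utilities from 0.816 to 0.782. Without diffuseness, we obtain 0.77 whenever two locations share at most one satellite.

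**Keywords:** submodular maximization, distributed algorithm, satellite assignment, locality, hardness of approximation

## 1. INTRODUCTION

In a large remote sensing constellation, each satellite must choose one location to observe. Observations of the same location are partly redundant, so the utility of a location is a submodular function of the satellites pointing at it. Maximizing the total utility is the submodular welfare problem. Qu et al. [2015] proposed a distributed greedy algorithm for it, in which a satellite knows the utilities in its range and talks to satellites that pick the same location. Their algorithm keeps the efficiency ratio 1/2 of Fisher et al. [1978] and ends within N iterations. They asked what other distributed algorithms can guarantee, and whether additional coordinating information improves the ratio.

Both questions lead to one quantity: the best efficiency available when the number of communication rounds does not grow with the constellation. We determine it in a regime analogous to the small-codegree regime of hypergraph packing.

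Most previous work concerns other restrictions. With value queries the optimal centralized ratio is 1 − 1/e (Vondrák [2008], Khot et al. [2008]), and Robey et al. [2021] approach it by network-wide consensus. Gharesifard and Smith [2018] study greedy algorithms that see only some earlier decisions. Kuhn et al. [2016] bound the locality of packing programs and matchings. Yoshida [2011] relates constant-time approximation of constraint satisfaction to integrality gaps.

The closest work allows each location to compute its best bundle at given prices, which is a table lookup when few satellites see it. In this model Feige and Vondrák [2010] beat 1 − 1/e by a small constant, and the best ratio we know of is 0.64443 (arXiv:2612.30915). Dobzinski and Vondrák [2013] proved that exceeding 1 − 1/(2e) ≈ 0.816 is NP-hard for constant-size utilities. Feige and Vondrák also gave an instance with integrality gap about 0.782. Our hard utilities are modelled on that example, and the number itself is theirs. What is new is that it can be attained, and that it is a barrier for both local and polynomial-time algorithms.

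**Contribution of the paper.** We give a local algorithm with efficiency α − ε on diffuse instances of low overlap (Theorem 1). On the same class, we show that α + ε is out of reach in o(log N) rounds, even with unlimited computation and N^{0.9} broadcast bits. It is also out of reach in centralized polynomial time unless NP = RP (Theorem 2). So on this class, with bounded degrees, a polynomial-time global coordinator has no worst-case advantage over local communication. Finally, we obtain 0.77 on all instances of overlap one, diffuse or not (Theorem 3). The impossibility results also apply to the unrestricted problem, but we do not determine its optimal ratio.

Section 2 sets up the model. Section 3 presents the algorithm and proves that it is optimal. Section 4 treats overlap one, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 Problem Formulation

There are N satellites and M locations. Satellite s can observe the locations in its range $R_s$, and $\Gamma_\ell$ is the set of satellites that can observe ℓ. A pair (s, ℓ) with $\ell\in R_s$ is a *link*, and the links form the bipartite *visibility graph*. Bounds $d\ge|R_s|$ and $\Delta\ge|\Gamma_\ell|$ are known. The instance has *overlap* c ≥ 1 if $|\Gamma_\ell\cap\Gamma_{\ell'}|\le c$ for all ℓ ≠ ℓ′.

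An assignment gives the locations disjoint sets $S_\ell\subseteq\Gamma_\ell$ and has utility $\sum_\ell U_\ell(S_\ell)$. The maximum utility is OPT. The *efficiency* of an algorithm is its expected utility divided by OPT.

Initially $U_\ell$ is known to ℓ and to the satellites in $\Gamma_\ell$. In one *round*, messages cross every link. One iteration in the model of Qu et al. [2015] can be simulated in a constant number of rounds. Remark 1 gives the converse simulation, in which locations are passive.

### 2.2 Submodular Utility Function

**Assumption 1.** Every $U_\ell$ is nondecreasing and submodular, with $U_\ell(\emptyset)=0$.

We make this assumption throughout. We also use a standard sampling inequality. If f satisfies Assumption 1 and a random set $O'\subseteq O$ contains each element of O with probability at least p, then

$$\mathbb E f(O')\ge p\,f(O). \tag{1}$$

No independence is needed. To see this, order O and credit each element with its marginal value over its predecessors in O. Then $f(O')$ is at least the total credit of its elements.

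### 2.3 Fractional Assignments and the Constant α

A fractional assignment gives each location a distribution $\nu_\ell$ over bundles $O\subseteq\Gamma_\ell$. Write $x_{s\ell}=\Pr_{\nu_\ell}[s\in O]$ and $V_\ell=\mathbb E_{\nu_\ell}U_\ell(O)$. For δ ∈ (0, 1], let

$$\mathrm{LP}_\delta=\max\Big\{\sum_\ell V_\ell:\ \sum_\ell x_{s\ell}\le1\ \ \forall s,\quad x_{s\ell}\le\delta\ \ \forall (s,\ell)\Big\}. \tag{2}$$

Then $\mathrm{LP}_1\ge\mathrm{OPT}$ is the configuration linear program. An instance is **δ-diffuse** if $\mathrm{LP}_\delta\ge(1-\delta)\mathrm{OPT}$.

Let μ = 0.25319… be the root in (0, 1 − 1/e) of

$$\ln(1/\mu)+\sum_{j\ge1}\mu^j/j^2=\pi^2/6 .$$

The root exists and is unique: the left side decreases from +∞ on this interval, and then increases to π²/6 at μ = 1. Define

$$W=\ln\frac1\mu,\qquad \tau=\ln\frac1{1-\mu},\qquad \alpha=\mu+(1-\tau)(1-\mu)=0.78197\ldots$$

Expanding $1/(e^w-1)=\sum_{j\ge1}e^{-jw}$ gives

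$$\int_0^W\frac{w\,dw}{e^w-1}=\frac{\pi^2}{6}-W\tau-\sum_{j\ge1}\frac{\mu^j}{j^2}=(1-\tau)W. \tag{3}$$

## 3. AN OPTIMAL DISTRIBUTED ALGORITHM

### 3.1 Distributed Request Algorithm

Each location will request several random bundles, each carrying a time stamp, and a satellite will obey its earliest request. If a location issues on average one request per unit of time, a request stamped t finds a satellite free with probability about $e^{-t}$ or more. The design problem is how to divide early and late stamps among the locations. Lemma 2 below supplies the optimal distribution of *schedules*, that is, finite lists of stamps.

Fix an accuracy λ ∈ (0, 1/4] and put $D=\max(d,1/\delta)$.

1. **Initialize.** Discard links with $U_\ell(\{s\})=0$. Give each remaining link the price $q_{s\ell}=U_\ell(\{s\})/(D\Delta)$, and each satellite the price $p_s=\sum_\ell q_{s\ell}$.
2. **Adjust prices.** Repeat the following $H=\lceil\lambda^{-2}D\ln(2D\Delta)\rceil$ times. Each location names a bundle O maximizing $U_\ell(O)-\sum_{s\in O}(p_s+q_{s\ell}/\delta)$. The *load* of a satellite is the number of locations naming it. The load of a link is 1/δ if it is used, and 0 otherwise. Every price is multiplied by $1+(\lambda/D)(\text{load}-1)$.
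3. **Average.** Let $\nu_\ell$ return a uniformly random one of the H bundles of ℓ with probability 1/(1 + 4λ), and ∅ otherwise.
4. **Request.** Each location independently draws a schedule from Lemma 2. For each stamp it draws an independent bundle from $\nu_\ell$ and sends the stamp to the satellites in that bundle.
5. **Finalize.** Each satellite points at the location that sent its smallest stamp, or anywhere in range if it received none.

**Remark 1.** The satellites can run the algorithm using only same-location communication and shared randomness. Color the locations independently and uniformly with ⌈dΔ/λ⌉ colors. In the iteration devoted to a color, a satellite attends the location of that color in its range, provided there is exactly one. Discard the locations that are not attended by all their satellites. Each location is discarded with probability at most λ, so in expectation this costs at most a fraction λ of $\mathrm{LP}_\delta$. At every other location, the attending satellites perform its computation. One sweep through the colors therefore simulates one round.

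**Theorem 1.** *For every ε > 0 there is δ₀ > 0 with the following property. If cδ ≤ δ₀, then on every δ-diffuse instance of overlap c, the algorithm with λ = ε/10 has efficiency at least α − ε. It uses $O(\varepsilon^{-2}D\log(2D\Delta))$ rounds, with at most one best-bundle computation per location per round.*

**Theorem 2.** *For all ε, δ ∈ (0, 1) there are constants d, Δ and κ > 0 such that the following hold for δ-diffuse instances of overlap one with degree bounds d and Δ.*

*(a) No algorithm using at most κ log N rounds has efficiency α + ε on all large instances. This remains true with unlimited messages and computation, shared randomness, and a broadcast of $N^{0.9}$ bits from a ground station that knows the whole instance.*

*(b) Unless NP = RP, no centralized randomized polynomial-time algorithm has efficiency α + ε, even when the utilities are given as tables of constant size.*

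**Remark 2.** The order log N in (a) cannot be improved. In $O(\varepsilon^{-1}\log(N+M))$ rounds, the decomposition of Miller et al. [2013] partitions the graph into clusters of that diameter. Each location lies in the same cluster as all its satellites with probability at least 1 − ε. Exhaustive search within the clusters then gives efficiency 1 − ε.

### 3.2 Proof of Theorem 1

The proof uses three lemmas. The first is a local version of standard multiplicative pricing (Plotkin et al. [1995]).

**Lemma 1.** *Steps 1–3 produce a feasible solution of (2) with value at least $(1-7\lambda)\mathrm{LP}_\delta$.*

**Proof.** A location never names s when $p_s$ or $q_{s\ell}$ exceeds $U_\ell(\{s\})$. A price rises only when its load is positive, and then by a factor of at most 1 + λ. Hence no price ever exceeds 2DΔ times its initial value.

For a load z ∈ [0, D], the inequalities $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ and $(z-1)^2\le Dz+1$ give

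$$\ln\Big(1+\frac\lambda D(z-1)\Big)\ge\frac\lambda D\big((1-\lambda)z-1-\lambda\big).$$

Sum this over the H repetitions. Every average load is at most (1 + 2λ)/(1 − λ) ≤ 1 + 4λ, which proves feasibility.

In each repetition, weak duality shows that the named bundles have total utility at least

$$\mathrm{LP}_\delta+\sum\text{price}\cdot(\text{load}-1),$$

where the sum is over satellites and links. This sum equals D/λ times the change in the total price, so it telescopes over the repetitions.

Giving every location its best singleton with probability 1/D is feasible in (2). The initial total price is therefore at most $2\mathrm{LP}_\delta$. Hence the average utility is at least $(1-2D/(\lambda H))\mathrm{LP}_\delta\ge(1-3\lambda)\mathrm{LP}_\delta$. Dividing by 1 + 4λ finishes the proof. □

The next proof uses the classical fact that decreasing size distributions pack perfectly into bins (see Coffman and Lueker [1991]). We include the argument.

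**Lemma 2.** *For every λ > 0 there are an integer m and a random list Θ of at most m stamps in [0, m] such that*

$$\mathbb E\,\#\{u\in\Theta:u\le t\}\le t\quad\forall t\ge0,\qquad \mathbb E\Big[1-\prod_{t\in\Theta}(1-e^{-t})\Big]\ge\alpha-\lambda .$$

**Proof.** Say that a measure on finite tuples has *intensity* g if the number of entries in any set E integrates to $\int_E g$. We first show that for 0 < b ≤ W, some measure on tuples with sum W has intensity $\mathbf 1_{(0,b)}$.

Let $k=\lfloor W/b\rfloor+1\ge2$. The interval $[2W/k-b,\,b]$ is nonnegative and symmetric about W/k. There is a random k-tuple with sum W whose entries are each uniform on this interval. Indeed, after rescaling to [−1, 1], take z uniform and use pairs (z, −z). If k is odd, also use one triple (z, (σ − z)/2, (−σ − z)/2) with σ an independent random sign. A multiple of the law of this tuple has intensity one on the interval.

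Repeat with b replaced by 2W/k − b < W/k, stopping if this is zero. The value of k increases each time, so the intervals exhaust (0, b).

The function $1/(e^w-1)$ on (0, W) is decreasing, and hence is a mixture of such indicators. So it too is the intensity of a measure on tuples with sum W. By (3), this measure has total mass 1 − τ.

Map each entry w to the stamp $t=-\ln(1-e^{-w})$. Since $|dt|=dw/(e^w-1)$, the stamps have intensity one on (τ, ∞). Every tuple satisfies $\prod(1-e^{-t})=e^{-W}=\mu$. With the remaining probability τ, use a single stamp uniform on [0, τ].

The resulting schedule has intensity one on (0, ∞), and the second expectation in the statement equals

$$\int_0^\tau e^{-t}dt+(1-\tau)(1-\mu)=\alpha .$$

Finally, replace the schedule by the empty list if it has more than m stamps or a stamp above m. For large m this has probability at most λ. □

The difficulty in using several bundles is that losses in one bundle may be correlated with losses in the next. Low overlap lets us isolate that correlation.

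**Lemma 3.** *Suppose θ := mcδ ≤ 1/4 and (m + 1)θ ≤ 1. Given that ℓ draws the stamps $t_1\le\dots\le t_k$, its expected utility is at least*

$$\big(1-(m+1)\theta\big)\Big(1-\prod_{j=1}^k\big(1-e^{-t_j/(1-2\theta)}\big)\Big)V_\ell .$$

**Proof.** Let $O_1,\dots,O_k$ be the bundles of ℓ, and let $S_j$ be the set won by its first j requests, with $S_0=\emptyset$. Count ties with other locations as losses.

Fix j and put $P=O_1\cup\dots\cup O_{j-1}$. Call ℓ′ ≠ ℓ *exposed* if one of its bundles meets P. Let $\mathcal G$ record $O_1,\dots,O_{j-1}$, the set of exposed locations, and all their requests. Let B be the union of P and all bundles of exposed locations. Then $\mathcal G$ determines B and $S_{j-1}$, while $O_j$ is independent of $\mathcal G$ and of all other locations.

*The set B is sparse.* Location ℓ′ requests a given satellite s with probability at most $m x_{s\ell'}$. Independently, P meets $\Gamma_{\ell'}$ with probability at most mcδ = θ, and this is necessary for ℓ′ to be exposed. Hence

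$$\Pr[s\in B]\le m\delta+\sum_{\ell'\ne\ell}m x_{s\ell'}\theta\le(m+1)\theta .$$

By (1), $\mathbb E\,U_\ell(O_j\setminus B)\ge V':=(1-(m+1)\theta)V_\ell$.

*Satellites outside B are often free.* Given $\mathcal G$, the unexposed locations are independent. Each is conditioned only on avoiding at most c satellites, which has probability at least 1 − θ. So an unexposed ℓ′ sends s a stamp of at most $t_j$ with conditional probability

$$y_{\ell'}\le\frac{x_{s\ell'}t_j}{1-\theta}\le\frac\theta{1-\theta}.$$

If s ∉ B, no exposed location requests s. Using $1-y\ge e^{-y/(1-y)}$, the probability that s receives no competing stamp of at most $t_j$ is at least

$$\prod_{\ell'}(1-y_{\ell'})\ge r_j:=e^{-t_j/(1-2\theta)} .$$

Now condition on $\mathcal G$ and $O_j$, and apply (1) to the marginal utility over $S_{j-1}$. This gives

$$\mathbb E\big[U_\ell(S_j)-U_\ell(S_{j-1})\mid\mathcal G,O_j\big]\ge r_j\big(U_\ell(O_j\setminus B)-U_\ell(S_{j-1})\big).$$

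Taking expectations, $V'-\mathbb EU_\ell(S_j)\le(1-r_j)\big(V'-\mathbb EU_\ell(S_{j-1})\big)$. Iterating over j proves the lemma. □

**Proof of Theorem 1.** For θ ≤ 1/4 we have $e^{-t/(1-2\theta)}\ge e^{-t}-2\theta$. Average Lemma 3 over the schedule, sum over the locations, and apply Lemma 1. The expected utility is at least

$$\big(1-(m+1)\theta\big)(\alpha-\lambda-2m\theta)(1-7\lambda)\,\mathrm{LP}_\delta .$$

Here λ = ε/10, m depends only on ε, and θ ≤ mδ₀. Diffuseness gives $\mathrm{LP}_\delta\ge(1-\delta_0)\mathrm{OPT}$. A sufficiently small δ₀ therefore yields α − ε. The number of rounds is O(H). □

### 3.3 Proof of Theorem 2

We may assume α + ε ≤ 1. Put η = ε/10 and $L=\lceil\eta^{-2}\rceil$.

Both parts use *labelled instances*, with integer parameters K ≥ 1/δ and n, and at most nM satellites. Every link has a label in $\mathbb Z_K$. Let $C_{\ell a}$ be the set of satellites whose link to ℓ has label a, and set

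$$U_\ell(S)=1-\prod_{a\in\mathbb Z_K}\Big(1-\frac{|S\cap C_{\ell a}|}{n}\Big)_+ . \tag{4}$$

Each factor is nonnegative, nonincreasing and supermodular, and products preserve these properties. So Assumption 1 holds, and OPT ≤ M. Choosing one of the K classes uniformly at each location shows that, when d ≤ K,

$$\mathrm{LP}_\delta\ge\frac1K\sum_{\ell,a}\min\big(1,|C_{\ell a}|/n\big). \tag{5}$$

A *list* T is a set of pairs (ℓ, a) with at most L pairs per location. It *covers* the satellites in $\bigcup_{(\ell,a)\in T}C_{\ell a}$.

**Lemma 4.** *If every list T covers at most $(1-e^{-|T|/M}+\eta)nM$ satellites, then OPT ≤ (α + 3η)M.*

**Proof.** Fix an assignment and let $z_{\ell a}=\min(1,|S_\ell\cap C_{\ell a}|/n)$. Then $\sum z_{\ell a}\le M$. At any location with more than L entries above η, set all but the L largest to zero. This lowers $1-\prod_a(1-z_{\ell a})$ by at most $(1-\eta)^L\le\eta$.

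For u ≥ η, the pairs with $z_{\ell a}>u$ now form a list. Each satellite contributes to at most one entry, so the hypothesis gives

$$\frac1M\sum_{\ell,a}(z_{\ell a}-u)_+\le\max_{t\ge0}(1-e^{-t}-ut)+\eta=\int_0^\infty(e^{-t}-u)_+dt+\eta. \tag{6}$$

Put ζ = 1 − μ − μW. Define h(z) = −μ ln(1 − z) for z ≤ 1 − μ, and h(z) = z − ζ for z ≥ 1 − μ. Equivalently,

$$h(z)=\mu z+\int_0^{1-\mu}\frac{\mu}{(1-u)^2}(z-u)_+\,du. \tag{7}$$

We claim that

$$1-\prod_a(1-z_a)\le\zeta+\sum_ah(z_a). \tag{8}$$

If all $z_a\le1-\mu$, this follows from $\max_w(1-e^{-w}-\mu w)=\zeta$. If instead $z_0>1-\mu$, say, the left side is at most $z_0+\mu\sum_{a\ne0}z_a$, and (8) follows from h(z) ≥ μz.

The weight $\mu/(1-u)^2$ in (7) has integral less than one, and it is at most one on [0, η]. Use (6) for u ≥ η, and use $\sum z_{\ell a}\le M$ for the linear term and for u < η. This yields

$$\frac1M\sum_{\ell,a}h(z_{\ell a})\le\int_0^\infty h(e^{-t})\,dt+2\eta .$$

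Finally, splitting the integral at τ and using (3),

$$\zeta+\int_0^\infty h(e^{-t})\,dt=\zeta+(\mu-\zeta\tau)+\mu(1-\tau)W=\alpha .$$

Together with (8), this proves the lemma. □

**Proof of part (a).** We plant a good assignment that cannot be seen in any tree-shaped neighborhood. Take $K\ge\max(2L^2/\eta,1/\delta)$, then n sufficiently large, and put d = K and Δ = nK.

By Erdős and Sachs [1963], there are arbitrarily large Δ-regular graphs on M vertices with girth Ω(log M). Take the bipartite double cover, and split each vertex of one side into n satellites of degree K. Neither operation decreases the girth. We obtain a visibility graph with M locations, N = nM satellites and girth Ω(log N). Consider two distributions of labels on it.

*Independent labels.* Let all labels be independent and uniform. Fix a list T with $k_\ell\le L$ pairs at each ℓ. It misses s with probability

$$\prod_{\ell\in R_s}(1-k_\ell/K)\ge\exp\Big(-\sum_{\ell\in R_s}k_\ell/K\Big)-\frac{L^2}{K}.$$

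By regularity, the sum in the exponent has average |T|/M over the satellites. By Jensen's inequality, the expected covered fraction is at most $1-e^{-|T|/M}+\eta/2$.

By Hoeffding's inequality and a union bound over lists, the hypothesis of Lemma 4 fails with probability at most $2^{KM}e^{-\eta^2nM/2}\le\eta$. Hence $\mathbb E\,\mathrm{OPT}\le(\alpha+4\eta)M$.

*Planted labels.* Choose independent uniform $\sigma_\ell,\beta_s\in\mathbb Z_K$. Number the locations of each satellite 0, …, K − 1. Give the link from s to its i-th location ℓ the label $\sigma_\ell+\beta_s+i$. Then the classes $C_{\ell\sigma_\ell}$ partition the satellites.

Given σ, every class size is binomial with mean n, so $\mathbb E\min(1,|C_{\ell a}|/n)\ge1-n^{-1/2}$. Thus $\mathbb E\,\mathrm{OPT}\ge(1-\eta)M$. By (5) and Markov's inequality, the instance is δ-diffuse with probability at least $1-1/(\delta\sqrt n)\ge1-\eta$. An algorithm with efficiency α + ε on diffuse instances would therefore have expected utility at least

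$$(\alpha+\varepsilon)(1-2\eta)M\ge(\alpha+8\eta)M. \tag{9}$$

*Comparison.* Fix all random coins of an r-round algorithm, and fix the broadcast string. The utility obtained at ℓ then depends only on the labels within distance r + 3 of ℓ. Choose κ so small that, for r ≤ κ log N and large N, these neighborhoods are trees and $\Delta^{r+4}\le N^{0.01}$.

On a rooted tree the planted labels are independent and uniform, because each link involves a fresh variable at its child endpoint. The expected utility is therefore the same under both distributions, and so it is at most (α + 4η)M.

Changing one of the at most 2N variables $\sigma_\ell,\beta_s$ changes the utility by at most $\Delta^{r+4}$. By the bounded differences inequality, the utility exceeds its mean by ηM with probability at most $\exp(-\eta^2M^2/N^{1.02})=\exp(-\Omega(N^{0.98}))$.

Take a union bound over the at most $2^{N^{0.9}+1}$ broadcast strings. Even with the best string for each instance, the expected utility is at most (α + 5η + o(1))M. Averaging over the coins contradicts (9). □

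For part (b), let K ≥ 3 be prime and let

$$\mathcal C=\{(a+bi)_{i\in\mathbb Z_K}:a,b\in\mathbb Z_K\}.$$

This is a subgroup of $\mathbb Z_K^K$, and a uniform $\omega\in\mathcal C$ has uniform, pairwise independent coordinates. With probability 1 − 1/K it has exactly one zero coordinate. We use the hardness theorem for pairwise independent subgroups in the following form, which its proof establishes by bounding the bias of every nontrivial character.

**Fact (Chan [2016]).** *Consider variables partitioned into parts indexed by $\mathbb Z_K$, and a multiset of constraints $(v_i,b_i)_{i\in\mathbb Z_K}$ with $v_i$ in part i and $b_i\in\mathbb Z_K$. For a $\mathbb Z_K$-valued assignment σ, call $(\sigma(v_i)-b_i)_i$ the pattern of the constraint. For every γ > 0 it is NP-hard to distinguish the following cases.*

- *Yes: for some σ, at least a fraction 1 − γ of the patterns lie in $\mathcal C$.*
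- *No: for every σ, the pattern of a random constraint is within total variation distance γ of uniform on $\mathbb Z_K^K$.*

This controls one value per variable. Lemma 4 needs lists, whose lengths may be correlated with the constraints. The next two lemmas close that gap. Call $P\in\mathbb Z_K^K$ *ξ-regular* if, for every $I\subseteq\mathbb Z_K$,

$$\Big|\Pr_{\omega\in\mathcal C}[\omega_i\ne P_i\ \forall i\in I]-e^{-|I|/K}\Big|\le\xi .$$

**Lemma 5.** *For fixed ξ > 0 and large K, a uniform P fails to be ξ-regular with probability at most $e^{-\Omega(K\log K)}$.*

**Proof.** Fix I and a large constant J. Split I into J blocks of size at most 2K/J, and reveal P block by block. Let $E\subseteq\mathcal C$ be the set of words that avoid P on the earlier blocks, and let β be its density. Put $\phi_i(y)=\Pr[\omega\in E\mid\omega_i=y]$. Pairwise independence and Bessel's inequality give

$$\sum_i\mathbb E_y(\phi_i(y)-\beta)^2\le1 .$$

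So, given the earlier blocks, the events $|\phi_i(P_i)-\beta|>1/J$ in the next block are independent, with probabilities summing to at most J². The probability that at least $k=\lceil K/J^2\rceil$ of them occur is at most $J^{2k}/k!=e^{-\Omega(K\log K)}$.

Suppose fewer occur, and let the block have size bK. By the first two Bonferroni inequalities and pairwise independence, the block removes from E a set of density

$$\frac1K\sum_{i\in\text{block}}\phi_i(P_i)+O(b^2)=b\beta+O(J^{-2}).$$

The new density is $\beta e^{-b}+O(J^{-2})$. After all blocks it is $e^{-|I|/K}+O(1/J)$, and the error is at most ξ for large J. A union bound over the $2^K$ sets I and their blocks finishes the proof. □

**Lemma 6.** *Let K be sufficiently large and then γ sufficiently small. In the No case, give each variable v any set $T(v)\subseteq\mathbb Z_K$ of at most L values. For a constraint, put $t=\sum_i|T(v_i)|/K$. Then, for a random constraint and an independent uniform $\omega\in\mathcal C$,*

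$$\Pr[b_i+\omega_i\notin T(v_i)\ \forall i]\ge\mathbb E\,e^{-t}-\eta/2 .$$

**Proof.** Choose assignments $\sigma^1,\dots,\sigma^L$ with $T(v)=\{\sigma^j(v):j\le|T(v)|\}$. Selecting one of them on each part gives $L^K$ mixed assignments. By the Fact and Lemma 5, all their patterns are ξ-regular except on a fraction $L^K(\gamma+e^{-\Omega(K\log K)})$ of the constraints. For any fixed ξ, this fraction can be made at most η/4.

Fix a constraint that is not exceptional, and let X count the indices i with $b_i+\omega_i\in T(v_i)$. Let $0\le u\le1/L$. Independently for each i, select at most one $j\le|T(v_i)|$, each with probability u. Let I be the set of indices at which a selection is made.

The word ω avoids the selected pattern on I with probability $\mathbb E(1-u)^X$. Also, |I|/K has mean ut and standard deviation at most $K^{-1/2}$. Regularity therefore gives

$$\big|\mathbb E(1-u)^X-e^{-ut}\big|\le\xi+K^{-1/2}.$$

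Thus the function $z\mapsto\mathbb Ez^X-e^{t(z-1)}$ is analytic and bounded by 2 on the unit disc, and has modulus at most $\xi+K^{-1/2}$ on [1 − 1/L, 1).

By Montel's theorem and the identity theorem, a uniformly bounded sequence of analytic functions that tends to zero on this interval also tends to zero at the origin. Hence $\Pr[X=0]\ge e^{-t}-\eta/4$ once $\xi+K^{-1/2}$ is below a constant depending only on L and η. Choose ξ accordingly and average over the constraints. □

**Proof of part (b).** Choose the constants K, 1/γ, n and ρ sufficiently large, in that order. Given an instance of the Fact, create ρ·deg(v) locations for each variable v, called its *copies*. Here deg(v) counts the constraints containing v. Let M be the number of locations.

Create nM satellites independently as follows. Draw a constraint, a uniform copy $\ell_i$ of each of its variables $v_i$, and a uniform $\omega\in\mathcal C$. Link the satellite to each $\ell_i$ with label $b_i+\omega_i$. Use the utilities (4). A satellite sees a given location with probability K/M, and every class size is binomial with mean n.

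*Yes case.* Give each location the σ-value of its variable, and call the class with that label *correct*. On a constraint whose pattern lies in $\mathcal C$, the vector $(\sigma(v_i)-b_i-\omega_i)_i$ is uniform in $\mathcal C$. So a satellite lies in exactly one correct class with probability at least 1 − γ − 1/K. Assign each such satellite to that location.

The correct classes have expected total size nM. In expectation, at most (γ + 1/K)nM of their memberships go unused. Hence

$$\mathbb E\,\mathrm{OPT}\ge(1-n^{-1/2}-\gamma-1/K)M .$$

*No case.* Fix a list T on the locations. Choose one random copy of each variable, independently, and apply Lemma 6 to the labels listed at those copies. Averaged over this choice, t has mean |T|/M. By Jensen's inequality, T misses a random satellite with probability at least $e^{-|T|/M}-\eta/2$. As in part (a), Hoeffding's inequality and Lemma 4 give OPT ≤ (α + 3η)M with probability at least 0.99.

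*Enforcing the promises.* Delete every satellite that shares two locations with another satellite, or that sees a location of degree above 2nK.

A random satellite sees two given locations with probability at most (K/M)(1/ρ). So the first rule deletes a given satellite with probability at most $nK^3/\rho$. By Chebyshev's inequality, the second rule deletes it with probability at most 1/n. What remains has overlap one and degree bounds d = K and Δ = 2nK.

Each deletion lowers OPT, and the right side of (5), by at most 1/n. Both quantities are at most M. Before the deletions, the right side of (5) has expectation at least $(1-n^{-1/2})M$. By Markov's inequality, the following hold with probability at least 0.9:

- the final instance is δ-diffuse;
- in the Yes case, OPT ≥ (1 − η)M;
- in the No case, OPT ≤ (α + 3η)M.

On such a Yes instance, an algorithm with efficiency α + ε obtains more than (α + 3η)M with probability at least η. A constant number of runs therefore distinguishes the two cases with bounded error. This gives NP ⊆ BPP, and hence NP = RP. □

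## 4. CASE STUDY: OVERLAP ONE WITHOUT DIFFUSENESS

When the marginals $x_{s\ell}$ are large, the bundles of one location intersect and Lemma 3 no longer applies. For overlap one, a different rounding comes within 0.012 of the bound in Theorem 2.

**Theorem 3.** *There is an algorithm using $O(d\log(2d\Delta))$ rounds, with best-bundle computations as before, whose efficiency is at least 0.77 on every instance of overlap one. Its efficiency on arbitrary instances is at least 0.632.*

**Proof.** Run Steps 1–3 with δ = 1 and $\lambda=10^{-5}$. Each location then draws one bundle $O\sim\nu_\ell$ and, independently, a type j with probability $\pi_j=|I_j|$ from Table 1. Put $v_j=\int_{I_j}(1-e^{-t})dt$ and $r_j=1-v_j/\pi_j$.

Table 1. Types (last two columns rounded)

| j | $I_j$ | $y_j$ | $v_j$ | $(1-r_j)e^{-y_j}$ |
|---|---|---|---|---|
| 1 | [0, 0.3] | 0 | 0.040818 | 0.13606 |
| 2 | [0.3, 0.5] | 0.27 | 0.065712 | 0.25082 |
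| 3 | [0.5, 0.7] | 0.53 | 0.090055 | 0.26503 |
| 4 | [0.7, 1] | 0.69 | 0.171294 | 0.28639 |

We will arrange that, given (j, O), location ℓ wins s with probability at least

$$b_s=1-\big(1-r_j\mathbf 1[s\in O]\big)e^{-y_jx_{s\ell}}. \tag{10}$$

*Scores.* For each link with $x=x_{s\ell}>0$, the location sends the score $(1-Q)^{1/x}$, where Q is uniform on [0, 1]. Each satellite takes the highest score. A score has distribution function $z^x$, and $\sum_{\ell'}x_{s\ell'}\le1$. So, given Q, location ℓ wins with probability at least $g(Q)=(1-Q)^{1/x-1}$.

Let Q be uniform on [0, x] when s ∈ O, and uniform on [x, 1] otherwise. Within each case we couple Q with the type j, using the following form of the theorem of Strassen [1965]. Suppose that for every q, the integral of b over its top q-quantile is at most the corresponding integral for Y. Then b and Y can be coupled with $\mathbb E[Y\mid b]\ge b$. We check this condition for $b=b_s$ and $Y=g(Q)$.

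*Case s ∈ O.* Both $1-r_j$ and $(1-r_j)e^{-y_j}$ increase with j, so $b_s$ decreases with j for every x ∈ [0, 1]. The top-q integral of Y is $1-(1-xq)^{1/x}$, which is concave in q. It therefore suffices to check the right endpoint q of each $I_j$.

At such a point, the top-q integral of $b_s$ is at most $1-e^{-q}+x\sum_{i\le j}v_iy_i$. A termwise comparison of logarithmic series, using $k+1\le k2^k$, gives

$$(1-xq)^{1/x}\le e^{-q}(1-xq^2/2).$$

So we need $\sum_{i\le j}v_iy_i\le q^2e^{-q}/2$. This is trivial for j = 1. For j = 2, 3, 4 the left sides are below 0.018, 0.066 and 0.1837, while the right sides exceed 0.075, 0.121 and 0.1839.

*Case s ∉ O.* Here $b_s\le xy_j$ and $\sum\pi_jy_j=0.367<1/e$. So the top-q integral of $b_s$ is at most $x\min(0.69q,1/e)$. The top-q integral of Y is xG(q), where

$$G(q)=(1-x)^{1/x-1}\big(1-(1-q)^{1/x}\big).$$

We have

$$(1-x)^{1/x-1}=\exp\Big(-1+\sum_{k\ge1}\frac{x^k}{k(k+1)}\Big)\ge\frac1{e(1-x/2)},\qquad 0.47^{1/x}\le\frac{x}{e\ln(1/0.47)}\le\frac x2 .$$

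Hence G(0.53) ≥ 1/e. Since G is increasing and concave with G(0) = 0, and 1/(0.53e) > 0.69, the condition holds.

This proves (10). Given (j, O), the location draws its scores independently from these couplings.

*Utility.* With overlap one, different satellites of $\Gamma_\ell$ have disjoint sets of competing locations. Given (j, O), they are therefore won independently. By (10), the set won stochastically dominates $Z_{y_j}\cup O'$. Here $Z_y$ contains each s independently with probability $1-e^{-yx_{s\ell}}$, and O′ independently keeps each element of O with probability $r_j$.

Let $F(y)=\mathbb EU_\ell(Z_y)$. The Poisson clock argument of Calinescu et al. [2011] gives

$$F'(y)=\sum_sx_{s\ell}\,\mathbb E\big[U_\ell(Z_y\cup\{s\})-U_\ell(Z_y)\big]\ge V_\ell-F(y),$$

so $F(y)\ge(1-e^{-y})V_\ell$. Apply (1) to the marginal utility over $Z_{y_j}$. A location of type j then obtains in expectation at least

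$$(1-r_j)F(y_j)+r_jV_\ell\ge\big(1-(1-r_j)e^{-y_j}\big)V_\ell .$$

Averaging over the types gives the factor $1-\sum_jv_je^{-y_j}>0.77009$. By Lemma 1, the efficiency is at least $0.77009(1-7\lambda)>0.77$.

On an arbitrary instance, (10) still holds. Inequality (1) applied to O gives the factor $\sum_j\pi_jr_j=1-1/e$, and so efficiency at least 0.632. □

## 5. CONCLUSION

For diffuse satellite assignment with low overlap and bounded degrees, the optimal efficiency of local communication is α = 0.78197…. It can be approached in a number of rounds independent of the constellation size. Neither a broadcast of $N^{0.9}$ bits nor, unless NP = RP, a polynomial-time global coordinator improves it.

Two questions remain open. For overlap one without diffuseness, we have only placed the optimum between 0.77 and α, and we conjecture that it equals α. For unrestricted overlap, α is still an upper bound, but correlated conflicts may make the true value smaller.
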